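# Oracle rates without label recovery in heterogeneous additive partially linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an additive partially linear model whose additive components vary over a fixed but unknown number of latent subgroups, with membership independent of the covariates. The oracle property stated by Liu and Lin (2019) for this model rests on recovering every label, which is impossible for fixed subgroups with normal errors. We prove that oracle rates hold nevertheless. Suppose that the components lie in a known Hölder ball of order $s>0$ and that the design is bounded and nondegenerate. Suppose also that on some box, however small, any two subgroups have at least two components whose differences are nowhere locally constant. Then the number of subgroups is estimated consistently, and every centered component is estimated at rate $n^{-s/(2s+1)}$ in $L_2$ and $(\log n/n)^{s/(2s+1)}$ in the supremum norm. These are the minimax rates for one covariate and known labels. The regression surfaces may cross, and the error laws are unknown, subgroup-specific and free of moment conditions. For $s\ge1$ and analytic components in the interior of the ball, the two-component condition is also necessary for these rates to hold locally uniformly for all proportions and error laws. The estimators are defined by finite searches, and computational efficiency is not claimed.

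*Keywords:* Subgroup; Additive model; Heterogeneity; Characteristic function; Oracle rate

## 1. Introduction

This paper concerns the accuracy with which subgroup-specific additive effects can be estimated when each subject is observed once and its subgroup is unknown. The question arises when patients or customers respond to the same covariates in several different ways. With known labels, additivity reduces the problem to the difficulty of a univariate regression. We ask when this remains true without labels.

One line of work uses the concave fusion penalty of Ma and Huang (2017); Xu et al. (2026) list its many extensions. Liu and Lin (2019) applied it to additive partially linear models. Their Theorem 3 states that the fused estimator equals the oracle estimator with probability tending to one, so that the partition is recovered. Their Corollary 1 deduces convergence rates from this. The hypotheses allow fixed subgroup functions and normal errors, and Proposition 1 below shows that no estimator can then recover the partition. Their argument concerns a local minimizer defined through the true partition, so the rates need a different justification.

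A second line of work treats the labels as latent variables. Huang et al. (2013) obtained pointwise asymptotics for normal mixtures of transversal regression curves. Zhang and Zheng (2018) and Zhang and Pan (2022) studied likelihood-based estimators for additive mixtures, and Hwang et al. (2024) suggested additive experts as a remedy for the curse of dimensionality. For unknown errors, Aragam and Yang (2023) proved uniform $L_1$ consistency, given the number of groups, Gaussian-convolution errors and a point of separation. Closest to our work, Kitamura and Laage (2018) identified regression mixtures with subgroup-specific error laws under a non-parallel condition and constructed an estimator with a polynomial rate. To our knowledge, none of these results gives oracle rates with unknown error laws, or an oracle rate that is uniform across crossings of the regression surfaces.

We study independent copies of

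$$y=\mathbf x^T\beta+F_S(\mathbf z)+e,\qquad F_k(\mathbf z)=\sum_{j=1}^p f_{kj}(z_j),\qquad \int_0^1 f_{kj}=0, \tag{1.1}$$

where $\mathbf x\in\mathbb R^q$, $\mathbf z\in[0,1]^p$ and $p\ge2$. The pair $(S,e)$ is unobserved and independent of $(\mathbf x,\mathbf z)$. The label $S$ equals $k\in\{1,\dots,K\}$ with probability $\omega_k>0$. Given $S=k$, the variable $e$ has an arbitrary law $Q_k$, which absorbs the subgroup intercept. The integers $K,p,q$ are fixed, and $K$ is unknown.

Our main result, Theorem 2, gives the oracle rates for every $f_{kj}$ when any two subgroups differ in two components on a common window. The mechanism is that, at any value of $z_j$, variation in the other coordinates still tells the subgroups apart. Theorem 3 shows that one differing component is not enough. Corollary 1 adds Bayes-consistent classification and, under moment conditions, estimators of the intercepts and a $\sqrt n$-consistent estimator of $\beta$.

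Several tools are borrowed. The transform representation is that of Kitamura and Laage (2018), and Fourier contrasts were used by Butucea et al. (2017). Product structure is a familiar source of identifiability (Allman et al., 2009; Bonhomme et al., 2016). Proving inverse inequalities by compactness follows Chen (1995), Heinrich and Kahn (2018) and Do et al. (2022). Refitting one coordinate after a pilot follows Horowitz and Mammen (2004). The new ingredient is Theorem 1, a Lipschitz inverse inequality for infinite-dimensional additive components with unrestricted error laws.

Section 2 defines the estimators, Section 3 states their properties, and Section 4 gives examples. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Representation and approximation

Fix $s,L>0$ and let $d=\lceil s\rceil-1$. Let $\mathcal H$ consist of the functions $g$ on $[0,1]$ with

$$\int_0^1g=0,\qquad \max_{r\le d}\|g^{(r)}\|_\infty\le L,\qquad |g^{(d)}(u)-g^{(d)}(v)|\le L|u-v|^{s-d}.$$

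We call $g$ *interior* if these bounds hold with a constant smaller than $L$. Put

$$r_n=n^{-s/(2s+1)},\qquad \bar r_n=(\log n/n)^{s/(2s+1)}.$$

The set $\mathcal H$ is compact in the supremum norm. It contains an $r_n$-net $\mathcal N$ with $\log|\mathcal N|\le Cr_n^{-1/s}=Cnr_n^2$ (Kolmogorov and Tikhomirov, 1961).

With $a_k(t)=\omega_k\int e^{\mathrm itu}Q_k(du)$, model (1.1) gives

$$m_t(\mathbf x,\mathbf z):=E(e^{\mathrm ity}\mid \mathbf x,\mathbf z)=e^{\mathrm it\mathbf x^T\beta}\sum_{k=1}^Ka_k(t)e^{\mathrm itF_k(\mathbf z)}.$$

For an array $g=(g_{lj})\in\mathcal H^{K'\times p}$, write $G_l=\sum_jg_{lj}$ and $G_{l,-j}=G_l-g_{lj}$. For $b$ in $\mathcal B_{K'}=\{b\in\mathbb C^{K'}:\sum_l|b_l|\le1\}$, define

$$M_t(\beta',g,b)=e^{\mathrm it\mathbf x^T\beta'}\sum_{l=1}^{K'}b_le^{\mathrm itG_l(\mathbf z)}.$$

Let $\nu(dt)=e^{-t}dt$ on $(0,\infty)$. Let $w(t;g)\in[0,1]$ be the minimum over $j$ of the least eigenvalue of the Gram matrix of $(e^{\mathrm itG_{l,-j}})_l$ in $L_2([0,1]^{p-1})$.

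### 2.2. Subgroup identification procedure

Split the sample into halves with empirical means $P_1$ and $P_2$. Ties below are broken by a fixed rule.

**Step 1 (global fit).** Minimize

$$\mathcal L(\beta',g)+K'r_n,\qquad \mathcal L(\beta',g)=\int\min_bP_1\big|e^{\mathrm ity}-M_t(\beta',g,b)\big|^2\,\nu(dt), \tag{2.1}$$

over $1\le K'\le\log n$, $g\in\mathcal N^{K'\times p}$ and $\beta'\in n^{-1}\mathbb Z^q$ with $\|\beta'\|\le L$. Here $b$ ranges over $\mathcal B_{K'}\cap n^{-1}(\mathbb Z+\mathrm i\mathbb Z)^{K'}$. Denote the minimizers by $\hat K,\hat\beta,\hat f,\hat a(t)$, and set $\hat w(t)=w(t;\hat f)$.

**Step 2 (local refit).** Divide $[0,1]$ into cells of length $h=1/\lceil(n/\log n)^{1/(2s+1)}\rceil$. For a coordinate $j$, a cell $I$ with left endpoint $u_I$, and functions $v=(v_k)_{k\le\hat K}$ on $I$, put

$$N_t(v)=e^{\mathrm it\mathbf x^T\hat\beta}\sum_k\hat a_k(t)e^{\mathrm it\{v_k(z_j)+\hat F_{k,-j}(\mathbf z_{-j})\}}.$$

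On $I$, let $(\tilde f_{kj})_k$ minimize

$$P_2\Big[1\{z_j\in I\}\int\hat w(t)\,|e^{\mathrm ity}-N_t(v)|^2\,\nu(dt)\Big] \tag{2.2}$$

over polynomials $v_k(u)$ of degree at most $d$ in $(u-u_I)/h$ with coefficients in $n^{-1}\mathbb Z\cap[-L,L]$.

### 2.3. Classification and the remaining parameters

**Step 3 (classification).** Let $\hat T$ be the largest integer $T\le\log n$ for which $\{t\in(0,T]:\hat w(t)e^{-t}\le r_n\}$ has Lebesgue measure at most $1/T$. Define

$$\hat\varphi_k(u)=\frac1\pi\operatorname{Re}\int_0^{\hat T}\Big(1-\frac t{\hat T}\Big)\hat a_k(t)e^{-\mathrm itu}dt,\qquad \hat S=\arg\max_k\hat\varphi_k\big(y-\mathbf x^T\hat\beta-\hat F_k(\mathbf z)\big).$$

**Step 4 (proportions and intercepts).** Fix $\tau>0$. For $\zeta\in\mathbb C$, regress $e^{\zeta(y-\mathbf x^T\hat\beta)}$ on $(e^{\zeta\hat F_k(\mathbf z)})_k$ by least squares in the second half, and call the coefficients $\hat\Psi_k(\zeta)$. Choose $\hat\varrho\in[\tau/4,\tau/2]$ to maximize the minimum, over $|\zeta|=\hat\varrho$, of the least eigenvalue of the Lebesgue Gram matrix of these regressors. Set

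$$\hat\omega_k=\operatorname{Re}\oint_{|\zeta|=\hat\varrho}\frac{\hat\Psi_k(\zeta)}{2\pi\mathrm i\,\zeta}d\zeta,\qquad \hat\mu_k=\frac1{\hat\omega_k}\operatorname{Re}\oint_{|\zeta|=\hat\varrho}\frac{\hat\Psi_k(\zeta)}{2\pi\mathrm i\,\zeta^2}d\zeta .$$

**Step 5 (slope).** Using the whole sample, regress $y$ on $\mathbf x$ and on additive splines in $\mathbf z$ of degree $d+1$ with $\lceil n^{1/(2s)}\rceil$ equally spaced knots. Let $\check\beta$ be the coefficient of $\mathbf x$.

## 3. Theoretical properties

Write $\theta=(\beta,\omega,f,Q)$. For fixed $K$, neighborhoods are taken among parameters satisfying (C1) below. We use the Euclidean topology for $(\beta,\omega)$, the uniform topology for $f$ and the weak topology for $Q$. The law of $(\mathbf x,\mathbf z)$ is fixed and unknown. The norms of $L_2(P)$ and of Lebesgue $L_r$ are $\|\cdot\|_P$ and $\|\cdot\|_r$. For arrays with $K$ rows, let

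$$\rho_r(g,f)=\min_\sigma\max_{k,j}\|g_{\sigma(k)j}-f_{kj}\|_r,$$

the minimum being over permutations. The conditions are as follows.

(C1) $\|\beta\|\le L$ and every $f_{kj}$ belongs to $\mathcal H$.

(C2) The density of $\mathbf z$ is bounded away from zero and infinity on $[0,1]^p$. The vector $\mathbf x$ is bounded, and $\Phi=E(\tilde{\mathbf x}\tilde{\mathbf x}^T)$ is positive definite, where $\tilde{\mathbf x}=\mathbf x-E(\mathbf x\mid\mathbf z)$.

(C3) There is a nonempty open box $W=\prod_jW_j\subset[0,1]^p$ such that, for each $k\ne l$, at least two of the functions $f_{kj}-f_{lj}$, $1\le j\le p$, are constant on no open subinterval of $W_j$.

Conditions (C1) and (C2) are of the usual kind for additive models. Condition (C3) replaces separation. The box need not be known, and nothing is required outside it. For continuously differentiable components, (C3) holds if at one point the gradients of the $F_k$ differ pairwise in at least two coordinates. For analytic components, it says exactly that any two subgroups differ in at least two components. Unlike the hypotheses of Liu and Lin (2019), it excludes $p=1$ when $K\ge2$.

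Let $\mathcal R^*=1-E\max_kP(S=k\mid y,\mathbf x,\mathbf z)$ be the Bayes risk when $\theta$ is known.

**Proposition 1.** *Any estimator recovers the partition of the $n$ subjects with probability at most $K!(1-\mathcal R^*)^n$. If $K\ge2$ and the errors are normal, then $\mathcal R^*>0$.*

This bound is an average over label vectors. Hence every procedure also fails along some sequence of deterministic partitions whose proportions tend to $\omega$. The conclusion of Theorem 3 of Liu and Lin (2019) therefore cannot hold for an estimator computed from the data. We use the following inequality in its place. Define

$$\Delta_\theta^2(\beta',g)=\int\min_{b\in\mathcal B_{K'}}\|M_t(\beta',g,b)-m_t\|_P^2\,\nu(dt).$$

**Theorem 1.** *Let (C1)–(C3) hold at $\theta^0$. There are a neighborhood $\mathcal U$ of $\theta^0$ and $c>0$ such that, for all $\theta\in\mathcal U$, $\|\beta'\|\le L$ and $g\in\mathcal H^{K'\times p}$,*

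$$\Delta_\theta(\beta',g)\ge c\quad\text{if }K'<K,\qquad \Delta_\theta(\beta',g)\ge c\{\|\beta'-\beta\|+\rho_2(g,f)\}\quad\text{if }K'=K.$$

No power or logarithm is lost, although the coefficients $b$ are free at each frequency. This leads to the main result.

**Theorem 2.** *Let (C1)–(C3) hold at $\theta^0$. Uniformly over $\theta$ in some neighborhood $\mathcal U$ of $\theta^0$, we have $P(\hat K=K)\to1$ and, after one relabeling of the estimated subgroups,*

$$\|\hat\beta-\beta\|+\max_{k,j}\|\hat f_{kj}-f_{kj}\|_2=O_p\big(n^{-s/(2s+1)}\big),$$

$$\max_{k,j}\|\tilde f_{kj}-f_{kj}\|_\infty=O_p\big((\log n/n)^{s/(2s+1)}\big).$$

Neither rate for the components can be improved. If $Q_1^0$ is normal and $f^0_{11}$ is interior, the standard families of small bumps, taken with integral zero and added to $f_{11}^0$, eventually lie in $\mathcal U$. The univariate lower bounds $r_n$ and $\bar r_n$ (Stone, 1982; Tsybakov, 2009, Chapter 2) then apply even when the labels and all other parameters are revealed.

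**Remark 1.** Theorem 2 also covers deterministic partitions, as in Liu and Lin (2019), with sizes $n_k$ such that $n_k/n\to\omega_k^0$. Apply the procedure to $\lfloor n/2\rfloor$ subjects drawn without replacement. Relative to independent labels with probabilities $n_k/n$, their labels have likelihood ratio equal to a multinomial probability with $\lceil n/2\rceil$ trials divided by the multinomial probability of $(n_1,\dots,n_K)$ with $n$ trials. By Stirling's formula, the numerator is $O(n^{-(K-1)/2})$ and the denominator is of exactly that order. The ratio is bounded, so the conclusions transfer.

**Theorem 3.** *Let $s\ge1$, $\|\beta^0\|\le L$ and (C2) hold. Let $f^0$ have interior entries, and suppose that two of its rows differ in at most one entry. Then there are proportions, normal error laws and $c>0$ such that, for every neighborhood $\mathcal U$ of the resulting $\theta^0$ and all large $n$,*

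$$\inf_{\hat g}\sup_{\theta\in\mathcal U}P_\theta\{\rho_\infty(\hat g,f)\ge cn^{-s/(2s+3)}\}\ge\tfrac14,\qquad \inf_{\hat g}\sup_{\theta\in\mathcal U}P_\theta\{\rho_2(\hat g,f)\ge cn^{-(2s+1)/(4s+6)}\}\ge\tfrac14 .$$

Both bounds are polynomially slower than the oracle rates. Thus, for $s\ge1$ and analytic interior components, Theorems 2 and 3 give an equivalence: *the oracle rates hold locally uniformly for all proportions and error laws if and only if any two subgroups differ in at least two components.* The same is true for $K=2$ and continuously differentiable interior components.

**Corollary 1.** *Fix $\theta$ satisfying (C1)–(C3), and relabel as in Theorem 2.*

*(i) If every $Q_k$ has a Lebesgue density, the probability that $\hat S$ misclassifies a new subject, given the sample, converges in probability to $\mathcal R^*$.*

*(ii) If $Ee^{\tau|e|}<\infty$ for the $\tau$ of Step 4, and $\mu_k$ is the mean of $Q_k$, then $|\hat\omega_k-\omega_k|+|\hat\mu_k-\mu_k|=O_p(r_n)$. With $\mathcal G_k=\{i:S_i=k\}$,*

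$$|\mathcal G_k|^{-1}\sum_{i\in\mathcal G_k}\{\hat\mu_k+\hat F_k(\mathbf z_i)-\mu_k-F_k(\mathbf z_i)\}^2=O_p\big(n^{-2s/(2s+1)}\big).$$

*(iii) If $s>1/2$, $Ee^2<\infty$ and $E(\mathbf x\mid\mathbf z)$ is additive, then $\sqrt n(\check\beta-\beta)\to N(0,\Phi^{-1}\Sigma\Phi^{-1})$ in distribution, where $\Sigma=E(\eta^2\tilde{\mathbf x}\tilde{\mathbf x}^T)$ and $\eta=y-E(y\mid\mathbf x,\mathbf z)$.*

Part (i) is the attainable substitute for exact classification. The sub-Gaussian errors of Liu and Lin (2019) satisfy (ii) for every $\tau$. Under their restriction on the knots, the bound stated in their Corollary 1 is at best $n^{-(2s-1)/(2s)}$, for $s>3/2$. Part (ii) is faster and holds for every $s>0$. Part (iii) is a classical series argument (Donald and Newey, 1994; Li, 2000), included for completeness. Its variance contains the between-subgroup variation, and we do not claim that it is efficient.

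## 4. Examples

**Example 1.** Example 2 of Liu and Lin (2019) has $K=2$, $p=3$ and nonconstant analytic components of opposite signs. Condition (C3) holds, so Theorem 2 applies with normal errors, and equally with Cauchy errors in one subgroup and discrete errors in the other.

**Example 2.** The common window in (C3) cannot simply be dropped. Let $u,v\in\mathcal H$ be small, smooth and nonzero, with supports in $(0,1/2)$ and $(1/2,1)$ respectively. Index four equally likely subgroups by $(\alpha,\gamma)\in\{-1,1\}^2$, use a common error law, and set

$$F^\pm_{\alpha\gamma}(\mathbf z)=\alpha u(z_1)+\gamma v(z_1)+\alpha u(z_2)\pm\alpha\gamma v(z_2).$$

The systems $F^+$ and $F^-$ are different, and within each any two subgroups differ in both components. At any $\mathbf z$, at most one term in each coordinate is nonzero. The pairs $(\alpha,\pm\alpha\gamma)$ and $(\gamma,\pm\alpha\gamma)$ are all uniform on $\{-1,1\}^2$. Hence the two systems generate the same law of the data.

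## Appendix. Proofs of main results

Constants $c,C$ may depend on $\theta^0,s,L,p,q$ and the covariate law.

### A.1. Two lemmas

Call two functions *parallel* on a set if their difference is constant there.

**Lemma 1.** *Let $G_1,\dots,G_m$ be continuous real functions on an open box $U$, no two of them parallel on a nonempty open subset. Let $V_1,\dots,V_m$ be finite-dimensional spaces of continuous complex functions on $U$. For all $\zeta\in\mathbb C$ outside a set with no accumulation point, $\sum_kv_ke^{\zeta G_k}=0$ with $v_k\in V_k$ implies that every $v_k=0$.*

**Proof.** Take bases $(v_{k\alpha})_\alpha$ of the $V_k$, put $N=\sum_k\dim V_k$, and take points $u_1,\dots,u_N\in U$. Laplace expansion gives

$$\det\big[v_{k\alpha}(u_r)e^{\zeta G_k(u_r)}\big]=\sum_\sigma\pm\Big\{\prod_k\det[v_{k\alpha}(u_r)]_{\alpha,\,r\in\sigma^{-1}(k)}\Big\}\exp\Big\{\zeta\sum_rG_{\sigma(r)}(u_r)\Big\}.$$

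Here $\sigma$ ranges over the maps on $\{1,\dots,N\}$ that take each value $k$ exactly $\dim V_k$ times.

If $\sigma(r)\ne\sigma'(r)$, the two corresponding sums in the exponent differ, as functions of $u_r$, by $G_{\sigma(r)}-G_{\sigma'(r)}$ plus a constant. They cannot agree on an open subset of $U^N$. So all these sums are distinct on a dense open set. For any one $\sigma$, the product in braces is nonzero on a nonempty open set, by linear independence of the bases. At a point of both sets, the determinant is a nonzero entire function of $\zeta$. The conclusion holds off its zeros. ∎

Under (C3), Lemma 1 applies to $(F_k)_k$ on any sub-box of $W$. For every $j$, it also applies to $(F_{k,-j})_k$ on any sub-box of $W_{-j}=\prod_{j'\ne j}W_{j'}$. The latter uses the two differing components. In particular, $w(t;f^0)>0$ for almost every $t$.

**Lemma 2.** *Let $\mathcal F$ be a finite family of real functions with $|\ell|\le4$ and $P\ell^2\le16P\ell$. For an empirical mean $P_N$ of $N$ independent observations from $P$, put $Z=\max_{\ell\in\mathcal F}(|P_N\ell-P\ell|-P\ell/2)_+$. Then*

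$$P(Z>u)\le2|\mathcal F|e^{-Nu/70},\qquad EZ\le C\log(2|\mathcal F|)/N.$$

**Proof.** With $v=u+P\ell/2$, Bernstein's inequality bounds $P(|P_N\ell-P\ell|>v)$ by $2\exp\{-Nv^2/(32P\ell+16v/3)\}\le2e^{-Nv/70}$. Sum over $\ell$ and integrate in $u$. ∎

If $M$ is a function of the covariates with $|M|\le1$, then $\ell=|e^{\mathrm ity}-M|^2-|e^{\mathrm ity}-m_t|^2$ satisfies

$$|\ell|\le4,\qquad |\ell|\le4|M-m_t|,\qquad P\ell=\|M-m_t\|_P^2.$$

So Lemma 2 applies to such losses. By the Cauchy–Schwarz inequality, it also applies to their weighted integrals in (2.2).

### A.2. Proof of Proposition 1

Given the data, the labels are independent. Each label vector has conditional probability at most $\prod_i\max_kP(S_i=k\mid y_i,\mathbf x_i,\mathbf z_i)$, whose expectation is $(1-\mathcal R^*)^n$. At most $K!$ label vectors induce a given partition. With normal errors all posterior probabilities are positive, so $\mathcal R^*>0$ when $K\ge2$. ∎

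### A.3. Proof of Theorem 1

*Step 1: removing the linear part.* Weak convergence implies locally uniform convergence of characteristic functions. We can therefore choose $t_0\in(0,1]$ and a neighborhood of $\theta^0$ on which, for $0<t\le t_0$,

$$|m_t|\ge1/2,\qquad |a_k(t)|\ge\omega_k^0/2,\qquad 4Lt_0\|\mathbf x\|\le\pi. \tag{A.1}$$

Put $A=\sum_ka_k(t)e^{\mathrm itF_k}$ and $B=\sum_lb_le^{\mathrm itG_l}$. Let $\mathbf x'$ be a conditionally independent copy of $\mathbf x$ given $\mathbf z$. Bounding a conditional mean square by a conditional variance gives

$$\|M_t-m_t\|_P^2=E\big|B-Ae^{-\mathrm it\mathbf x^T(\beta'-\beta)}\big|^2\ge\tfrac14E\big[1-\cos\{t(\mathbf x-\mathbf x')^T(\beta'-\beta)\}\big]\ge ct^2\|\beta'-\beta\|^2.$$

Consequently $\|B-A\|_P\le\|M_t-m_t\|_P+Ct\|\beta'-\beta\|\le C\|M_t-m_t\|_P$. With $D_t=\min_{b\in\mathcal B_{K'}}\|B-A\|_2$, we obtain

$$\Delta_\theta^2\ge c\Big(\|\beta'-\beta\|^2+\int_0^{t_0}D_t^2\,dt\Big).$$

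Suppose that the theorem fails. Then there are $\theta^n\to\theta^0$ and arrays $g^n$ with a fixed number $K'\le K$ of rows such that $\int_0^{t_0}D_{t,n}^2dt\to0$. If $K'=K$, we may also require $\rho_2(g^n,f^n)>0$ and $\int_0^{t_0}D_{t,n}^2dt=o(\rho_2^2(g^n,f^n))$. Passing to a subsequence, $g^n\to g$ uniformly and, for almost every $t\in(0,t_0)$,

$$D_{t,n}\to0,\qquad\text{and}\quad D_{t,n}=o(\rho_2(g^n,f^n))\ \text{ if }K'=K.$$

In the rest of this proof, $f,F_k,a_k$ refer to $\theta^0$, and $t$ lies in $(0,t_0)$.

*Step 2: identifying the limit.* By compactness of $\mathcal B_{K'}$, for almost every $t$ there is $b(t)$ with

$$\sum_ka_k(t)e^{\mathrm itF_k}=\sum_lb_l(t)e^{\mathrm itG_l}\quad\text{on }[0,1]^p. \tag{A.2}$$

Shrink $W$ finitely many times to a box $U$ on which any two of $F_1,\dots,F_K,G_1,\dots,G_{K'}$ are either parallel or parallel on no nonempty open subset. Group these functions into parallel classes. By (C3), the $F_k$ lie in different classes. Apply Lemma 1 to class representatives. Since $a_k(t)\ne0$, the class of each $F_k$ must contain some $G_l$.

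Hence $K'=K$. After relabeling, $g_{kj}-f_{kj}$ equals a constant $\kappa_{kj}$ on $U_j$, and $b_k(t)e^{\mathrm it\sum_j\kappa_{kj}}=a_k(t)$. Now take any $z_j\in[0,1]$ and $\mathbf z_{-j}\in U_{-j}$ in (A.2):

$$\sum_ka_k(t)\big[e^{\mathrm it\{g_{kj}(z_j)-\kappa_{kj}\}}-e^{\mathrm itf_{kj}(z_j)}\big]e^{\mathrm itF_{k,-j}(\mathbf z_{-j})}=0 .$$

By Lemma 1 on $U_{-j}$, each bracket vanishes for almost every $t$. Thus $g_{kj}-f_{kj}$ is constant on $[0,1]$, and centering gives $g=f$.

*Step 3: linearization.* Relabel $g^n$ accordingly, and put

$$\varepsilon_n=\max_{k,j}\|g^n_{kj}-f^n_{kj}\|_2,\qquad \delta^n_{kj}=(g^n_{kj}-f^n_{kj})/\varepsilon_n,\qquad \delta_k^n=\sum_j\delta^n_{kj}.$$

Then $\varepsilon_n\to0$, and $D_{t,n}=o(\varepsilon_n)$ for almost every $t$. Fix such a $t$ at which the $e^{\mathrm itF_k}$ are linearly independent. Let $b^n$ attain $D_{t,n}$, and put $\gamma^n=\{b^n-a^n(t)\}/\varepsilon_n$. Then

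$$\sum_k\gamma^n_ke^{\mathrm itF^n_k}+\sum_kb^n_k\,\frac{e^{\mathrm itG^n_k}-e^{\mathrm itF^n_k}}{\varepsilon_n}\to0\quad\text{in }L_2 .$$

The second sum is bounded in $L_2$, and the Gram matrix of $(e^{\mathrm itF_k^n})_k$ has a nonsingular limit. So $\gamma^n$ is bounded and $b^n\to a(t)$. Since $G_k^n$ and $F_k^n$ converge uniformly to $F_k$, the fraction equals $\mathrm it\delta_k^ne^{\mathrm itF_k}\{1+o(1)\}$ uniformly in $\mathbf z$. Hence, for almost every $t$,

$$\sum_k\{\gamma^n_k+\mathrm ita_k(t)\delta^n_k\}e^{\mathrm itF_k}\to0\quad\text{in }L_2,\qquad \gamma^n=O(1). \tag{A.3}$$

*Step 4: compactness of the directions.* Fix one $t$ satisfying (A.3) and $w(t;f)>0$. For each $k,j$, there is a bounded function $\psi$ of $\mathbf z_{-j}$ with $\int\psi e^{\mathrm itF_{l,-j}}d\mathbf z_{-j}=1\{l=k\}$ for all $l$. Multiply (A.3) by $\psi$ and integrate over $\mathbf z_{-j}$. This gives

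$$\mathrm ita_k(t)\delta^n_{kj}e^{\mathrm itf_{kj}}+\sum_l\alpha^n_le^{\mathrm itf_{lj}}\to0\quad\text{in }L_2[0,1],$$

where the numbers $\alpha_l^n=\int\psi\{\gamma_l^n+\mathrm ita_l(t)\delta^n_{l,-j}\}e^{\mathrm itF_{l,-j}}d\mathbf z_{-j}$ are bounded. So $\delta^n_{kj}$ is within $o(1)$ of a bounded subset of a fixed finite-dimensional space of continuous functions. Along a subsequence, every $\delta^n_{kj}$ converges in $L_2$ to a continuous function $\delta_{kj}$, and

$$\int_0^1\delta_{kj}=0,\qquad\max_{k,j}\|\delta_{kj}\|_2=1. \tag{A.4}$$

*Step 5: the limit direction vanishes.* Put $\delta_k=\sum_j\delta_{kj}$. Choose a new $t$ satisfying (A.3), with $\mathrm it$ outside the exceptional sets of Lemma 1 for two kinds of families: $(F_k)$ on $W$ with $V_k=\operatorname{span}\{1,\delta_k\}$, and each $(F_{k,-j})_k$ on $W_{-j}$ with $V_k=\mathbb C$. Along a further subsequence $\gamma^n\to\gamma$, so

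$$\sum_k\{\gamma_k+\mathrm ita_k(t)\delta_k\}e^{\mathrm itF_k}=0\quad\text{on }[0,1]^p .$$

By Lemma 1, each expression in braces vanishes on $W$. Thus $\delta_{kj}$ equals a constant $\kappa'_{kj}$ on $W_j$, and $\gamma_k=-\mathrm ita_k(t)\sum_j\kappa'_{kj}$. For any $z_j\in[0,1]$ and $\mathbf z_{-j}\in W_{-j}$, the identity becomes

$$\sum_ka_k(t)\{\delta_{kj}(z_j)-\kappa'_{kj}\}e^{\mathrm itf_{kj}(z_j)}e^{\mathrm itF_{k,-j}(\mathbf z_{-j})}=0 .$$

By Lemma 1 again, every $\delta_{kj}$ is constant on $[0,1]$. This contradicts (A.4). ∎

### A.4. Proof of Theorem 2

All bounds are uniform over a sufficiently small neighborhood $\mathcal U$ on which Theorem 1 and (A.1) hold.

*Global fit.* For fixed $t$ and $K'$, the logarithm of the number of triples $(\beta',g,b)$ in (2.1) is at most $CK'nr_n^2$. Let $Z_{t,K'}$ be the variable of Lemma 2 for the corresponding losses, and put $Z_{K'}=\int Z_{t,K'}\,\nu(dt)$. Then $EZ_{K'}\le CK'r_n^2$, so

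$$\max_{K'\le\log n}Z_{K'}=O_p(r_n^2\log^2n)=o_p(r_n).$$

Let $\mathcal L_0=\int P_1|e^{\mathrm ity}-m_t|^2\nu(dt)$, $\hat m_t=M_t(\hat\beta,\hat f,\hat a(t))$ and $\hat\Delta^2=\int\|\hat m_t-m_t\|_P^2\,\nu(dt)$. By the definition of $Z_{\hat K}$,

$$\mathcal L(\hat\beta,\hat f)-\mathcal L_0\ge\hat\Delta^2/2-Z_{\hat K}.$$

Approximate $f$ from the net, and round $\beta$ and $a(t)$ toward zero. This gives a candidate with $K$ rows and $\|M_t-m_t\|_\infty\le C(1+t)r_n$. For that candidate, $\mathcal L-\mathcal L_0\le Cr_n^2+Z_K$. Therefore

$$\hat\Delta^2/2+(\hat K-K)r_n\le Cr_n^2+Z_K+Z_{\hat K}. \tag{A.5}$$

The right side is $o_p(r_n)$, so $P(\hat K>K)\to0$ and $\hat\Delta^2=O_p(r_n)$. Since $\hat\Delta\ge\Delta_\theta(\hat\beta,\hat f)$, Theorem 1 gives $P(\hat K<K)\to0$. On $\{\hat K=K\}$, (A.5) yields $\hat\Delta=O_p(r_n)$, and Theorem 1 gives the first rate. From now on, work on this event and use the permutation attaining $\rho_2(\hat f,f)$.

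Integrating first over $\mathbf z_{-1}$ shows that

$$\hat w(t)\|\hat a(t)-a(t)\|^2\le\Big\|\sum_k\{\hat a_k(t)-a_k(t)\}e^{\mathrm it\hat F_k}\Big\|_2^2\le C\|\hat m_t-m_t\|_P^2+Ct^2\{\|\hat\beta-\beta\|^2+\rho_2^2(\hat f,f)\}.$$

Hence

$$\mathcal E^2:=\|\hat\beta-\beta\|^2+\rho_2^2(\hat f,f)+\int\hat w\|\hat a-a\|^2d\nu=O_p(r_n^2). \tag{A.6}$$

Comparing the entries of the Gram matrices also gives

$$|\hat w(t)-w(t;f^0)|\le Ct\{\mathcal E+\rho_2(f,f^0)\}. \tag{A.7}$$

*Local refit.* Condition on the first half. For a coordinate $j$ and a cell $I$, put

$$\|\phi\|_I^2=E\Big[1\{z_j\in I\}\int\hat w|\phi_t|^2d\nu\Big].$$

There are at most $n^C$ candidates in (2.2), and at most $pn$ pairs $(j,I)$. By Lemma 2, with conditional probability at least $1-1/n$, the minimizers $\tilde v$ satisfy, simultaneously for all $(j,I)$,

$$\|N(\tilde v)-m\|_I^2\le3\min_v\|N(v)-m\|_I^2+C\log n/n. \tag{A.8}$$

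Write $f_{\cdot j}=(f_{kj})_k$. We have

$$|N_t(f_{\cdot j})-m_t|\le Ct\|\hat\beta-\beta\|+\sum_k|\hat a_k(t)-a_k(t)|+t\sum_k|\hat F_{k,-j}-F_{k,-j}|.$$

The right side does not involve $z_j$, so (C2) gives $\|N(f_{\cdot j})-m\|_I^2\le Ch\mathcal E^2$. Rounded Taylor polynomials give a candidate $v^*$ with $\sup_I|v_k^*-f_{kj}|\le C\bar r_n$. Since $\log n/n\le Ch\bar r_n^2$, (A.8) implies

$$\|N(\tilde v)-N(f_{\cdot j})\|_I^2\le Ch(\mathcal E^2+\bar r_n^2). \tag{A.9}$$

For a lower bound, let $t_1=\min\{t_0,1/((d+2)L)\}$, so that $t|\tilde v_k-f_{kj}|\le1$ for $t\le t_1$. Integrating over $\mathbf z_{-j}$ and using the definition of $\hat w$, we obtain

$$\|N(\tilde v)-N(f_{\cdot j})\|_I^2\ge c\sum_k\Lambda_k\int_I(\tilde v_k-f_{kj})^2,\qquad \Lambda_k=\int_0^{t_1}t^2\hat w^2|\hat a_k|^2d\nu .$$

Now $\Lambda_k\ge\frac12\int_0^{t_1}t^2\hat w^2|a_k|^2d\nu-\mathcal E^2$. Recall that $w(t;f^0)>0$ almost everywhere. By (A.1), (A.6) and (A.7), for small enough $\mathcal U$ we have $\min_k\Lambda_k\ge c$ with probability tending to one. Together with (A.9), this gives

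$$h^{-1}\int_I(\tilde v_k-v_k^*)^2\le C(\mathcal E^2+\bar r_n^2)\quad\text{for all }k,j,I.$$

For polynomials of degree at most $d$, the normalized $L_2$ norm and the supremum norm on $I$ are equivalent, with constants depending only on $d$. Hence $\max_{k,j}\|\tilde f_{kj}-f_{kj}\|_\infty\le C(\mathcal E+\bar r_n)$ with probability tending to one. ∎

### A.5. Proof of Theorem 3

We may assume that $F_1^0-F_2^0=H(z_1)$, where $H$ is Lipschitz because $s\ge1$. Take equal proportions, $Q_1=N(-H(1/2),1)$ and $Q_k=N(0,1)$ for $k\ge2$. The first two conditional means then equal a common function plus or minus $u(z_1)=\{H(z_1)-H(1/2)\}/2$.

Let $\psi\ne0$ be smooth, supported in $[-1,1]$, with integral zero. In this proof put

$$h=n^{-1/(2s+3)},\qquad \xi(z_1)=\epsilon h^s\psi\{(z_1-1/2)/h\}.$$

Define $\theta^1$ by adding $\xi$ to $f_{11}^0$ and subtracting it from $f_{21}^0$. For small fixed $\epsilon$ and large $n$, we have $\theta^1\in\mathcal U$. The perturbation replaces $u$ by $v=u+\xi$.

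We use the second-order cancellation of Chen (1995). Let $\phi$ be the standard normal density and $\phi_u=\{\phi(\cdot-u)+\phi(\cdot+u)\}/2$. For $|u|,|v|\le1$ we have $\phi_v\ge e^{-1/2}\phi$ and $\int\phi_u\phi_v/\phi=\cosh(uv)$. Therefore

$$\mathrm{KL}(\phi_u,\phi_v)\le e^{1/2}\int\frac{(\phi_u-\phi_v)^2}\phi=e^{1/2}\sum_{r\ge1}\frac{(u^{2r}-v^{2r})^2}{(2r)!}\le C(u^2-v^2)^2 .$$

The two models differ only where $|z_1-1/2|\le h$, and there $|u^2-v^2|\le C\epsilon h^{s+1}$. By convexity, including the unchanged subgroups does not increase the divergence. The divergence between the two sample laws is thus at most $Cn\epsilon^2h^{2s+3}\le1/2$ for small $\epsilon$. By Pinsker's inequality, every test between them has an error probability of at least $1/4$.

The perturbed first row is at distance $\|\xi\|_r$ from every row of $f^0$ equal to the first one. It stays a fixed distance from all other rows. So $\rho_r(f^1,f^0)\ge\|\xi\|_r$ for large $n$. Since $\|\xi\|_\infty\asymp h^s$ and $\|\xi\|_2\asymp h^{s+1/2}$, the triangle inequality gives both bounds. ∎

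### A.6. Proof of Corollary 1

Take $\theta^0=\theta$ in A.4.

(i) By (A.7) and the almost everywhere positivity of $w(\cdot\,;f)$, each fixed $T$ qualifies in Step 3 with probability tending to one. So $\hat T\to\infty$ in probability. Split $(0,\hat T]$ according to whether $\hat w(t)e^{-t}\le r_n$. By (A.6) and the Cauchy–Schwarz inequality,

$$\int_0^{\hat T}\|\hat a-a\|\,dt\le2/\hat T+(\hat T\mathcal E^2/r_n)^{1/2}=o_p(1).$$

Let $\varphi_k$ be the density of $\omega_kQ_k$. Then $\hat\varphi_k$ is uniformly within $o_p(1)$ of the Fejér mean of $\varphi_k$ of order $\hat T$. Fejér means converge in $L_1$, so $\hat\varphi_k\to\varphi_k$ in $L_1$ on every bounded interval, in probability.

Put $p_k=\varphi_k(y-\mathbf x^T\beta-F_k(\mathbf z))$, and let $\hat p_k$ be the estimated version used in Step 3. For any $B>0$, the excess risk given the sample is

$$E\int(\max_kp_k-p_{\hat S})\,dy\le P(|y|>B)+2\sum_kE\int_{-B}^B|\hat p_k-p_k|\,dy,$$

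where $E$ is over the new covariates. The shifts are bounded and converge in $L_2(P)$, and translation is continuous in $L_1$. The last sum is therefore $o_p(1)$. Let $B\to\infty$.

(ii) The function $\Psi_k(\zeta)=\omega_k\int e^{\zeta u}Q_k(du)$ is analytic for $|\zeta|<\tau$, with $\Psi_k(0)=\omega_k$ and $\Psi_k'(0)=\omega_k\mu_k$. By Lemma 1, the $e^{\zeta F_k}$ are linearly independent at every point of some circle with radius in $[\tau/4,\tau/2]$. By continuity and (A.6), the eigenvalue maximized in Step 4 is at least $c$ with probability tending to one.

Condition on the first half. The entries of the empirical Gram matrix are averages of functions that are bounded and Lipschitz in $\zeta$, with nonrandom constants. They therefore approach their expectations uniformly on $|\zeta|\le\tau/2$. By (C2), the inverse matrices are bounded on the chosen circle with probability tending to one.

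The residual $R_\zeta=e^{\zeta(y-\mathbf x^T\hat\beta)}-\sum_k\Psi_k(\zeta)e^{\zeta\hat F_k}$ has bounded second moment, and $\|E(R_\zeta\mid\mathbf x,\mathbf z)\|_P\le C\mathcal E$. Hence

$$E\big|P_2(e^{\bar\zeta\hat F_k}R_\zeta)\big|^2\le C(\mathcal E^2+n^{-1}).$$

By the normal equations, the average of $\|\hat\Psi-\Psi\|$ over the circle is $O_p(r_n)$. Cauchy's formula gives the rates for $\hat\omega_k$ and $\hat\mu_k$.

Finally, apply Lemma 2 on the whole sample to $\ell=1\{S=k\}(G-F_k)^2/(pL)^2$, where $G$ ranges over additive functions with components in $\mathcal N$. This gives

$$n^{-1}\sum_{i\in\mathcal G_k}(\hat F_k-F_k)^2(\mathbf z_i)\le\tfrac32\|\hat F_k-F_k\|_P^2+O_p(r_n^2).$$

Since $|\mathcal G_k|/n\to\omega_k$ in probability, the claim follows.

(iii) We have $y=\mathbf x^T\beta+\bar F(\mathbf z)+\eta$, where $\bar F=\sum_k\omega_k(\mu_k+F_k)$ is additive and $\eta$ has bounded conditional variance. Let $\Pi$ be the projection in $\mathbb R^n$ onto the additive splines. Its rank is $o(n)$ because $s>1/2$.

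Write the design matrix as $X=\Gamma+\tilde X$, where $\Gamma$ has rows $E(\mathbf x\mid\mathbf z_i)^T$. Then $(\mathbf I-\Pi)X=\tilde X+D$, with $D=(\mathbf I-\Pi)\Gamma-\Pi\tilde X$. The splines are asymptotically dense among square-integrable additive functions, and $E\|\Pi\tilde X\|^2\le C\operatorname{rank}\Pi$ conditionally on the $\mathbf z_i$. So $\|D\|^2=o_p(n)$ in the Frobenius norm, and $n^{-1}X^T(\mathbf I-\Pi)X\to\Phi$ in probability.

Splines with $J$ knots approximate $\bar F$ uniformly within $CJ^{-s}\le Cn^{-1/2}$ (de Boor, 2001). The vector $\mathbf r$ of approximation errors thus has $\|\mathbf r\|=O(1)$, and

$$X^T(\mathbf I-\Pi)(\mathbf y-X\beta)=\tilde X^T\boldsymbol\eta+D^T\boldsymbol\eta+\tilde X^T\mathbf r+D^T\mathbf r .$$

The second and third terms are $o_p(\sqrt n)$, by their conditional variances. The fourth is $o_p(\sqrt n)$ by the Cauchy–Schwarz inequality. The central limit theorem for the first term completes the proof. ∎
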